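\documentclass[conference,10pt,onecolumn]{IEEEtran}

\usepackage[margin=0.75in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\let\labelindent\relax
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\SK}{S_{\rightarrow}(S;Y|Z)}
\newcommand{\da}{\mathord{\downarrow}}

\begin{document}
\title{Unique Information and Secret Key Bounds:\\ A Direct Proof of the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

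\begin{abstract}
The \emph{unique information} ($UI$) of finite random variables is a conditional mutual information minimized over couplings. Rauh, Banerjee, Olbrich and Jost proved that it obeys a triangle inequality and lies between the \emph{one-way secret key rate} and the \emph{minimum intrinsic information}. We prove the triangle inequality from the definition, by gluing two couplings and subtracting one entropy relation from another. The monotonicity lemmas of the original proof are not needed, and they follow as special cases. We also prove the full chain of key rate bounds, without using protocol monotones or the additivity and asymptotic continuity of the~$UI$.
\end{abstract}

\tableofcontents

\section{Introduction}
In the \emph{source model} of secret key agreement~\cite{maurer,ahlswede}, a triple $(S,Y,Z)\sim P$ is sampled $n$ times independently. Alice receives $S^n$, Bob receives $Y^n$, and the eavesdropper Eve receives $Z^n$. By talking in public, Alice and Bob try to produce a key about which Eve knows almost nothing. Throughout, all random variables, including auxiliary ones, take finitely many values, and logarithms are to base~$2$.

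In a \emph{one-way} protocol, Alice derives a key $K\in\Kcal$ and a public message $C$ from $S^n$, possibly with private randomness. Bob then forms an estimate $K'\in\Kcal$ as a function of $(Y^n,C)$.
\begin{definition}[\cite{maurer,ahlswede}]\label{def:rate}
A rate $R$ is \emph{achievable} if, for each $\epsilon>0$ and all large $n$, some one-way protocol satisfies
\begin{align}\label{eq:key}
\Pr[K\ne K']\le\epsilon,\qquad I(K;CZ^n)\le n\epsilon,\qquad \log|\Kcal|<H(K)+n\epsilon,\qquad H(K)\ge n(R-\epsilon).
\end{align}
The \emph{one-way secret key rate} $\SK$ is the supremum of the achievable rates.
\end{definition}
Allowing messages in both directions gives the \emph{two-way} rate. Upper bounds on it include the intrinsic information $I(S;Y\da Z)$~\cite{maurerwolf}, the reduced intrinsic information $I(S;Y\da\da Z)$~\cite{rennerwolf}, and the minimum intrinsic information $B_1(S;Y|Z)$~\cite{gohari}. Their definitions are recalled in Section~\ref{sec:known}.

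Rauh, Banerjee, Olbrich and Jost~\cite{RBOJ} compared these bounds with the \emph{unique information} $UI$ of Bertschinger et al.~\cite{BROJA}. Their main result is the triangle inequality \cite[Proposition~2]{RBOJ}
\begin{align}\label{eq:triangle}
UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')+UI(S;Z'\backslash Z),
\end{align}
which leads to the chain of bounds \cite[Theorem~7]{RBOJ}
\begin{align}\label{eq:chain}
\SK\le UI(S;Y\backslash Z)\le B_1(S;Y|Z)\le I(S;Y\da\da Z)\le I(S;Y\da Z)\le I(S;Y|Z).
\end{align}

The proof of~\eqref{eq:triangle} in~\cite{RBOJ} is the only earlier one known to us. It extends a minimizer for $UI(S;Z'\backslash Z)$ to four variables and sets up a new minimization problem over four-variable distributions. The value of that problem is bounded from above by monotonicity of the $UI$ in Eve's variable, whose proof takes a second extension. It is bounded from below by monotonicity in Bob's variable. The first inequality in~\eqref{eq:chain} is taken from \cite[Theorem~37]{BOJR}, where it is derived from a theorem on protocol monotones and five properties of the~$UI$, among them additivity and asymptotic continuity.

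In this paper, we obtain~\eqref{eq:triangle} from the elementary inequality $H(YZ'|Z)\le H(Y|Z')+H(Z'|Z)$. We couple the variables so that this inequality becomes an equality once $S$ is added to the conditioning, and we subtract. There is no intermediate minimization problem, and nothing about the $UI$ is used except its definition. We then prove every inequality in~\eqref{eq:chain} from textbook facts.

The tools are classical. Gluing couplings along a common marginal is the usual way to prove the triangle inequality for Wasserstein distances \cite[Chapter~7]{villani}; see~\cite{KSS} for metrics defined by minimizing entropies over couplings. The closest earlier argument is that of \cite[Lemma~3]{RBOJ14}, repeated in the appendix of~\cite{RBOJ}. It glues one coupling to the true distribution and uses the resulting conditional independence to prove monotonicity in Eve's variable. Our coupling is thus implicit in~\cite{RBOJ}, as a feasible point of the four-variable problem. The simplification comes from gluing the two minimizers to each other at the outset. For the one-way rate, we use Sato's device~\cite{sato} of optimizing a converse over all distributions with given marginals, which is familiar for wiretap channels (see, e.g., \cite[Theorem~2]{tang}).

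\section{The Unique Information and its Triangle Inequality}
For $(S,Y,Z)\sim P$ with alphabets $\Scal,\Ycal,\Zcal$, write $\Delta_{P(S,Y,Z)}$ for the set of distributions $Q$ on $\Scal\times\Ycal\times\Zcal$ with $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$. We call its elements \emph{couplings}. The unique information is~\cite{BROJA}
\begin{align}\label{eq:UI}
UI(S;Y\backslash Z):=\min_{Q\in\Delta_{P(S,Y,Z)}}I_Q(S;Y|Z).
\end{align}
The minimum is attained by compactness. A subscript names the distribution under which a quantity is evaluated, and the default is~$P$. Since $P$ is itself a coupling,
\begin{align}\label{eq:trivial}
0\le UI(S;Y\backslash Z)\le I(S;Y|Z).
\end{align}

\subsection{A direct proof of the triangle inequality}
\begin{proposition}[{\cite[Proposition~2]{RBOJ}}]\label{prop:triangle}
All finite random variables $(S,Y,Z,Z')\sim P$ satisfy
\begin{align*}
UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')+UI(S;Z'\backslash Z).
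\end{align*}
\end{proposition}

A coupling can be read as a rule for turning $Z$ into $Y$ with the help of $S$, at the cost $I_Q(S;Y|Z)$. The proof turns $Z$ into $Z'$ and then $Z'$ into $Y$, and checks that the total cost is at most the sum of the two costs.

\begin{proof}
Let $Q_1\in\Delta_{P(S,Y,Z')}$ and $Q_2\in\Delta_{P(S,Z',Z)}$ attain the two minima on the right. Put
\begin{align*}
Q(s,y,z',z):=Q_1(y|s,z')\,Q_2(s,z',z),
\end{align*}
read as $0$ when $P(s,z')=0$. Since $Q_1$ and $Q_2$ agree on $(S,Z')$, both are marginals of $Q$. In particular, $Q_{SY}=P_{SY}$ and $Q_{SZ}=P_{SZ}$, so $Q_{SYZ}\in\Delta_{P(S,Y,Z)}$. By the chain rule,
\begin{align}
H_Q(YZ'|Z)&\le H_Q(Y|Z')+H_Q(Z'|Z),\label{eq:without}\\
H_Q(YZ'|SZ)&=H_Q(Y|SZ')+H_Q(Z'|SZ),\label{eq:with}
\end{align}
where~\eqref{eq:without} uses that conditioning reduces entropy, and~\eqref{eq:with} uses that $Q$ draws $Y$ from $(S,Z')$ alone. Subtracting~\eqref{eq:with} from~\eqref{eq:without} gives the last step in
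\begin{align*}
UI(S;Y\backslash Z)\le I_Q(S;Y|Z)\le I_Q(S;YZ'|Z)\le I_{Q_1}(S;Y|Z')+I_{Q_2}(S;Z'|Z).
\end{align*}
By the choice of $Q_1$ and $Q_2$, this is the claim.
\end{proof}

\begin{remark}[Equality]
The slack in~\eqref{eq:without} is $I_Q(Y;Z|Z')$, and dropping $Z'$ loses $I_Q(S;Z'|YZ)$. Hence equality holds in Proposition~\ref{prop:triangle} exactly when $Q_{SYZ}$ attains the minimum in~\eqref{eq:UI} and both $Y$--$Z'$--$Z$ and $S$--$YZ$--$Z'$ are Markov chains under~$Q$.
\end{remark}

\begin{corollary}[{\cite[Corollary~3]{RBOJ}}]
All finite $(S,Y,Z,Z')\sim P$ satisfy
$UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')+UI(SY;Z'\backslash Z)$.
\end{corollary}
\begin{proof}
Let $Q\in\Delta_{P(SY,Z',Z)}$ attain $UI(SY;Z'\backslash Z)$. Then $Q_{SZ'Z}\in\Delta_{P(S,Z',Z)}$, so
\begin{align*}
UI(S;Z'\backslash Z)\le I_Q(S;Z'|Z)\le I_Q(SY;Z'|Z)=UI(SY;Z'\backslash Z).
\end{align*}
Now apply Proposition~\ref{prop:triangle}.
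\end{proof}

\subsection{Monotonicity properties as special cases}
Proposition~\ref{prop:triangle} and~\eqref{eq:trivial} give
\begin{align}\label{eq:replace}
UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')+I(S;Z'|Z).
\end{align}
Three known properties now follow by substitution. The first two are the lemmas from which~\cite{RBOJ} derives the triangle inequality, and the third has a separate proof there.
\begin{enumerate}[label=\textbf{P.\arabic*}]
\item (\textit{Local operations of Eve}). If $S$--$Z$--$Z'$ is a Markov chain, then $UI(S;Y\backslash Z)\le UI(S;Y\backslash Z')$, because the last term of~\eqref{eq:replace} vanishes.
\item (\textit{Local operations of Bob}). If $S$--$Y$--$Y'$ is a Markov chain, then $UI(S;Y'\backslash Y)=0$ by~\eqref{eq:trivial}, and so $UI(S;Y'\backslash Z)\le UI(S;Y\backslash Z)$ by Proposition~\ref{prop:triangle}.
\item (\textit{No locking}). For every $U$, the choice $Z'=(Z,U)$ in~\eqref{eq:replace} gives $UI(S;Y\backslash Z)\le UI(S;Y\backslash ZU)+H(U)$.
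\end{enumerate}

\section{The Chain of Bounds on Secret Key Rates}

\subsection{A direct converse for the one-way rate}
The one-way rate is determined by $P_{SY}$ and $P_{SZ}$, a fact from~\cite{ahlswede} that is also noted in~\cite{RBOJ}. So the classical bound $\SK\le I(S;Y|Z)$~\cite{maurer,ahlswede} may be evaluated at any coupling. This already gives the next theorem. We include the proofs of both facts.

\begin{theorem}[{\cite[Theorem~37]{BOJR}}]\label{thm:oneway}
All finite $(S,Y,Z)\sim P$ satisfy $\SK\le UI(S;Y\backslash Z)$.
\end{theorem}
\begin{proof}
Let $R$ be achievable, and take a protocol satisfying~\eqref{eq:key} with $\epsilon<1$. These conditions involve only the distributions of $(K,C,Y^n)$ and $(K,C,Z^n)$. As $(K,C)$ is generated from $S^n$, neither distribution changes when $P$ is replaced by a minimizer in~\eqref{eq:UI}. We may therefore assume that $I(S;Y|Z)=UI(S;Y\backslash Z)$. Then
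\begin{align*}
H(K)&=I(K;CZ^n)+I(K;Y^n|CZ^n)+H(K|CY^nZ^n)\\
&\le n\epsilon+n\,UI(S;Y\backslash Z)+\bigl(1+\epsilon\log|\Kcal|\bigr).
\end{align*}
The middle term is bounded by $I(KC;Y^n|Z^n)\le I(S^n;Y^n|Z^n)=nI(S;Y|Z)$, and the last term by Fano's inequality. The last two conditions in~\eqref{eq:key} now yield $(1-\epsilon)(R-\epsilon)\le UI(S;Y\backslash Z)+\epsilon+\epsilon^2+1/n$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{Three upper bounds on the two-way rate}\label{sec:known}
The bounds of~\cite{maurerwolf}, \cite{rennerwolf} and~\cite{gohari} are, respectively,
\begin{align}
I(S;Y\da Z)&:=\inf_{P_{Z'|Z}}I(S;Y|Z'),\label{eq:intrinsic}\\
I(S;Y\da\da Z)&:=\inf_{P_{U|SYZ}}\bigl[I(S;Y\da ZU)+H(U)\bigr],\label{eq:reduced}\\
B_1(S;Y|Z)&:=\inf_{P_{Z'|SYZ}}\bigl[I(S;Y|Z')+I(SY;Z'|Z)\bigr].\label{eq:B1}
\end{align}
In~\cite{RBOJ}, $B_1$ is written as a minimum over $Z'$ with at most $|\Scal||\Ycal||\Zcal|$ values. The two forms agree, by a standard argument recalled in the appendix.

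\subsection{The place of the unique information among the bounds}
\begin{theorem}[{\cite[Theorem~7]{RBOJ}}]
All finite $(S,Y,Z)\sim P$ satisfy
\begin{align*}
\SK\stackrel{(a)}{\le}UI(S;Y\backslash Z)\stackrel{(b)}{\le}B_1(S;Y|Z)\stackrel{(c)}{\le}I(S;Y\da\da Z)\stackrel{(d)}{\le}I(S;Y\da Z)\stackrel{(e)}{\le}I(S;Y|Z).
\end{align*}
\end{theorem}
\begin{proof}
Inequality (a) is Theorem~\ref{thm:oneway}. For (b), \eqref{eq:replace} and~\eqref{eq:trivial} show that every $Z'$ satisfies
\begin{align*}
UI(S;Y\backslash Z)\le I(S;Y|Z')+I(S;Z'|Z)\le I(S;Y|Z')+I(SY;Z'|Z).
\end{align*}

The remaining inequalities do not involve the $UI$ and go back to~\cite{gohari,rennerwolf,maurerwolf}. For (c), take any $P_{U|SYZ}$ and any $P_{Z'|ZU}$. Data processing gives $I(SY;Z'|Z)\le I(SY;U|Z)\le H(U)$, so $B_1(S;Y|Z)\le I(S;Y|Z')+H(U)$. Now take the infimum over both channels. For (d), let $U$ be constant in~\eqref{eq:reduced}. For (e), let $Z'=Z$ in~\eqref{eq:intrinsic}.
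\end{proof}

\section{Conclusion}
For finite random variables, the triangle inequality for the $UI$ comes from subtracting two relations between conditional entropies under a single glued coupling. Monotonicity for Bob and Eve, the absence of locking, and the bound $UI\le B_1$ then follow by substitution. The bound on the one-way rate is the classical converse applied to a minimizing coupling. These arguments do not address the conjecture in~\cite{RBOJ} that the $UI$ is at most the two-way rate.

\appendix
\begin{proof}[Proof of the cardinality bound for~\eqref{eq:B1}]
Put $N=|\Scal||\Ycal||\Zcal|$. Given $Z'$, let $w_j=\Pr[Z'=j]>0$, and let $P_j$ be the distribution of $(S,Y,Z)$ given $Z'=j$. The objective in~\eqref{eq:B1} equals
\begin{align*}
H(SY|Z)+\sum_j w_j\bigl[I_{P_j}(S;Y)-H_{P_j}(SY|Z)\bigr].
\end{align*}
Keep the $P_j$ fixed, and let $w\ge0$ vary subject to the $N$ linear equations $\sum_jw_jP_j=P$. These force $\sum_jw_j=1$, so the solutions form a nonempty polytope, and each solution defines an admissible $Z'$. The objective is affine in $w$, so it is minimized at a vertex, and a vertex has at most $N$ nonzero coordinates. It therefore suffices to consider $Z'$ with at most $N$ values, and among these the infimum is attained by compactness.
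\end{proof}

\end{document}
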